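# A SHORT PROOF OF MINIMAXITY FOR SUPERHARMONIC MULTIPLE SHRINKAGE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

For estimating a multivariate normal mean under squared error loss, George (1986) showed that multiple shrinkage estimators formed from mixtures of positive superharmonic functions are minimax, subject to moment conditions. We give a short proof which uses neither Stein's identity nor an unbiased estimate of risk. It consists of a random translation of the normal density, a change of sign, and Fatou's lemma. The mixture need only be positive, finite and almost differentiable, and the moment conditions are not needed. The proof covers finite and general mixtures, multiple shrinkage Stein estimators, and unknown variance with an independent chi-square estimate.

*AMS subject classifications.* Primary 62C20; secondary 62J07, 31B05.
*Key words and phrases.* Mean value inequality, minimax estimator, mixture, Stein estimator, superharmonic function.

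## 1. Introduction.

Let

$$Y\sim N_p(\theta,I), \tag{1.1}$$

and let an estimator $\delta$ of $\theta$ be judged by its risk

$$R(\theta,\delta)=E_\theta\|\delta(Y)-\theta\|^2. \tag{1.2}$$

The estimator $Y$ has risk $p$, and the Bayes risk $pa/(1+a)$ of the prior $N_p(0,aI)$ tends to $p$ as $a\to\infty$. Hence $\delta$ is minimax exactly when $R(\theta,\delta)\le p$ for all $\theta$.

Stein (1973, 1981) proved that $Y+\nabla\log m(Y)$ is minimax when $m$ is positive and superharmonic, $m$ and $\nabla m$ are almost differentiable, and

$$E_\theta\big|\nabla_i^2m(Y)/m(Y)\big|<\infty\quad(i=1,\dots,p),\qquad E_\theta\|\nabla\log m(Y)\|^2<\infty. \tag{1.3}$$

The main result of George (1986, Corollary 2) is that if $m_1,\dots,m_K$ all satisfy these hypotheses, then for any positive weights $w_k$ summing to one, the multiple shrinkage estimator

$$\delta_*(Y)=Y+\nabla\log m_*(Y),\qquad m_*=\sum_{k=1}^K w_km_k, \tag{1.4}$$

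is minimax. His Corollary 4 extends this to general mixtures, assuming averaged forms of (1.3) and that two derivatives may be taken under the integral sign.

The existing proof has four steps. Stein's integration by parts identity is established for almost differentiable functions. An unbiased estimate of risk involving $\nabla^2m/m$ is derived from it. The conditions (1.3) are shown to pass to $m_*$. Finally, $\nabla^2m_*$ is computed term by term. Later accounts also go through the unbiased estimate of risk [see George, Liang and Xu (2012) and Bhagwat, Strawderman and George (2026)], and we know of no proof that avoids it.

In this paper we work directly from the classical defining property of a superharmonic function, that its average over a sphere is at most its value at the center. Mixtures obviously inherit this property, and a three-line computation turns it into the risk bound. The first three steps above are eliminated, and the fourth becomes the addition of inequalities. Second derivatives appear only in the textbook passage from $\nabla^2m\le0$ to the mean value inequality, which is proved below for completeness. George's exact formulas for the unbiased estimate of risk (his Corollaries 3 and 5) are separate results, which we neither use nor reprove.

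The idea of symmetrizing a mean value inequality comes from the theory of Hardy inequalities, where the closest argument we know is that of Bogdan, Dyda and Kim (2016). Spherical averages of superharmonic functions have also served other purposes in shrinkage estimation [see Brandwein and Strawderman (2012) and Matsuda and Strawderman (2022)].

In Section 2 the theorem is proved for finite mixtures. In Section 3 it is applied to Stein estimators. In Section 4 general mixtures are treated, and in Section 5 the variance is allowed to be unknown.

## 2. Minimaxity of multiple shrinkage estimators.

All functions on $R^p$ are taken to be Borel. Following Stein, $m$ is *almost differentiable* (a.d.), with gradient $\nabla m=(\nabla_1m,\dots,\nabla_pm)'$, if for each $z$,

$$m(y+z)-m(y)=\int_0^1z'\nabla m(y+sz)\,ds\quad\text{for a.e. }y.$$

Lebesgue's differentiation theorem, applied on lines parallel to a unit vector $u$, then gives

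$$n\,[m(y\pm u/n)-m(y)]\to\pm u'\nabla m(y)\quad\text{as }n\to\infty,\text{ for a.e. }y. \tag{2.1}$$

For positive $m$ we write $\nabla\log m=\nabla m/m$.

Throughout, $U$ is uniformly distributed on the unit sphere of $R^p$ and independent of $Y$. A function $m\ge0$ satisfies the *mean value inequality* if for each $r>0$,

$$E\,m(y+rU)\le m(y)\quad\text{for a.e. }y. \tag{M}$$

### 2.1. The two definitions of superharmonicity.

In potential theory, (M) is part of the definition of a superharmonic function [see Helms (1975)]. George instead requires that $m$ and $\nabla m$ be a.d. and that $\nabla^2m=\sum_i\nabla_i^2m\le0$ a.e. As is usual, we take these functions and derivatives to be locally integrable, so that they are weak derivatives. (The remark ending Section 4 shows that this convention loses no case of his results.) The following standard fact connects the two definitions.

**LEMMA 1.** *If $m\ge0$ is locally integrable and its weak Laplacian satisfies $\nabla^2m\le0$, then $m$ satisfies* (M).

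**PROOF.** For smooth $m$, the divergence theorem shows that $(d/dr)E\,m(y+rU)$ is $r/p$ times the average of $\nabla^2m$ over the ball with center $y$ and radius $r$. This is nonpositive, so (M) holds. In general, convolve $m$ with a smooth, nonnegative, compactly supported approximate identity. The convolutions have nonpositive Laplacian, so they satisfy (M). Both sides of (M) converge locally in $L^1$, and the inequality passes to the limit. □

### 2.2. The risk bound.

**THEOREM 1.** *Suppose $m:R^p\to(0,\infty)$ is a.d. and satisfies* (M). *Let $g=\nabla\log m$ and $\delta(Y)=Y+g(Y)$. Then for every $\theta$,*

$$E_\theta\|Y+2g(Y)-\theta\|^2\le p, \tag{2.2}$$

$$R(\theta,\delta)+E_\theta\|g(Y)\|^2\le p. \tag{2.3}$$

*In particular, $\delta$ is minimax.*

**PROOF.** For $t>0$, let

$$L_t=t\,U'(Y-\theta)+\log\frac{m(Y+tU)}{m(Y-tU)}.$$

The $N_p(\theta,I)$ density $\phi_\theta$ satisfies $\phi_\theta(y)e^{tu'(y-\theta)}=e^{t^2/2}\phi_\theta(y-tu)$ for unit vectors $u$. So the substitution $x=y-tU$ and (M) give

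$$E_\theta\,e^{L_t}=e^{t^2/2}\int\frac{E\,m(x+2tU)}{m(x)}\,\phi_\theta(x)\,dx\le e^{t^2/2}.$$

Replacing $U$ by $-U$ changes the sign of $L_t$, so $L_t$ is symmetrically distributed and

$$1+\tfrac12E_\theta L_t^2\le E_\theta\cosh L_t=E_\theta\,e^{L_t}\le e^{t^2/2}.$$

Now let $t=1/n\to0$. By (2.1), $L_t/t\to U'(Y-\theta+2g(Y))$ almost surely. Since $E\,UU'=I/p$, Fatou's lemma yields

$$\frac1p\,E_\theta\|Y-\theta+2g(Y)\|^2\le\lim_{t\to0}\frac{2(e^{t^2/2}-1)}{t^2}=1,$$

which is (2.2). Finally, (2.3) follows by taking expectations in the parallelogram identity

$$\|Y+g-\theta\|^2+\|g\|^2=\tfrac12\|Y-\theta\|^2+\tfrac12\|Y+2g-\theta\|^2.\qquad\square$$

Every integrand above is nonnegative, which is why no moment condition is needed. Indeed, the second condition in (1.3) is now a conclusion. George's theorem follows at once, with (1.3) removed.

**COROLLARY 1.** *Suppose $m_1,\dots,m_K:R^p\to(0,\infty)$ are a.d. and superharmonic, either in George's sense or in the sense of* (M). *Then for any positive weights, $\delta_*$ in* (1.4) *is minimax, and*

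$$R(\theta,\delta_*)\le p-E_\theta\|\nabla\log m_*(Y)\|^2.$$

**PROOF.** Each $m_k$ satisfies (M), by assumption or by Lemma 1. Hence so does the positive a.d. function $m_*=\sum_kw_km_k$, and Theorem 1 applies. □

The bound is the same as that obtained from Stein's estimate of risk reduction, $\|\nabla\log m_*\|^2-2\nabla^2m_*/m_*$, by dropping its nonnegative second term. It shows that $R(\theta,\delta_*)<p$ for every $\theta$, unless $\nabla m_*=0$ a.e.

### 2.3. Relation to Hardy inequalities.

With $f=\phi_\theta^{1/2}$, inequality (2.2) reads

$$\int\|\nabla f-f\,\nabla\log m\|^2\,dy\le\int\|\nabla f\|^2\,dy.$$

This is a case of the ground state inequality which underlies Hardy inequalities [see Fitzsimmons (2000) and Frank and Seiringer (2008)]. Bogdan, Dyda and Kim (2016, Theorem 2) prove such inequalities for symmetric transition densities by symmetrization and a passage to the limit. The proof of Theorem 1 adapts that idea, with a sphere in place of the transition density, so that the normal integral can be done by completing the square. None of these results is used in the proof.

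Under Stein's regularity conditions, (2.2) is also known, as his square root criterion for minimaxity applied to $m^2$. The link between risk and Dirichlet integrals goes back to Brown (1971).

## 3. Multiple shrinkage Stein estimators.

Let $V$ be an affine subspace of $R^p$ of codimension $q\ge3$, let $P$ be the projection onto $V$, and let $s(y)=\|y-Py\|^2$. Following George (1986, Section 3), put $m_V(y)=h(s(y))$, where

$$h(s)=\begin{cases}e^{-s/2}&\text{if }s<q-2,\\ \big((q-2)/(es)\big)^{(q-2)/2}&\text{if }s\ge q-2.\end{cases} \tag{3.1}$$

The function $h$ is continuously differentiable, and

$$\nabla m_V(y)=-\min\Big\{1,\frac{q-2}{s(y)}\Big\}(y-Py)\,m_V(y). \tag{3.2}$$

Thus $Y+\nabla\log m_V(Y)$ is the positive-part Stein estimator with target $V$. The gradient (3.2) is locally Lipschitz, and

$$\nabla^2m_V=4s\,h''(s)+2q\,h'(s)=\begin{cases}(s-q)\,m_V&\text{if }s<q-2,\\0&\text{if }s>q-2.\end{cases} \tag{3.3}$$

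By Lemma 1, $m_V$ satisfies (M). Corollary 1 with $m_k=m_{V_k}$ now shows that George's multiple shrinkage Stein estimator is minimax, for any targets $V_1,\dots,V_K$ of codimension at least 3 and any positive weights.

## 4. General mixtures.

Let $W$ be a probability measure on an index set $\Omega$, let $m_\omega(y)\ge0$ be jointly measurable in $(\omega,y)$, and put

$$m_*(y)=\int_\Omega m_\omega(y)\,W(d\omega),\qquad\delta_*(Y)=Y+\nabla\log m_*(Y). \tag{4.1}$$

For $\delta_*$ to be defined, we assume that $m_*$ is positive, finite and a.d. The next result contains George's Corollary 4. It needs neither his moment conditions nor differentiation under the integral sign.

**COROLLARY 2.** *Suppose each $m_\omega$ is superharmonic, either in George's sense or in the sense of* (M), *and $m_*$ is positive, finite and a.d. Then $\delta_*$ in* (4.1) *is minimax and satisfies the bound of Corollary* 1.

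**PROOF.** By Lemma 1, each $m_\omega$ satisfies (M) in either case. Fix $r>0$. By Tonelli's theorem, for a.e. $y$ the inequality (M) holds for $W$-almost every $\omega$, and then

$$E\,m_*(y+rU)=\int_\Omega E\,m_\omega(y+rU)\,W(d\omega)\le m_*(y).$$

Theorem 1 therefore applies to $m_*$. □

**EXAMPLE 1.** *Arbitrary families of targets.* Let $m_\omega=m_{V_\omega}$, for a measurable family of affine subspaces of codimension at least 3. By (3.1) and (3.2), $0<m_\omega\le1$ and $\|\nabla m_\omega\|\le\sqrt p$. So $m_*$ is positive, finite and, by dominated convergence, continuously differentiable. Hence $\delta_*$ is minimax for every $W$. This covers both examples in George (1986, Section 4), with no conditions left to verify for particular choices of $W$.

**EXAMPLE 2.** *A mixture with a discontinuous gradient.* Let $p\ge3$, and mix the functions $\|y-v\|^{2-p}$ over $v$ uniform on the sphere $\|v\|=a$. Newton's formula $E\|y+rU\|^{2-p}=\max\{\|y\|,r\}^{2-p}$ shows that these functions satisfy (M) and that $m_*(y)=\max\{\|y\|,a\}^{2-p}$. Here $\nabla m_*$ is not a.d., so Stein's theorem does not apply, but Corollary 2 does. The resulting estimator equals $Y$ when $\|Y\|\le a$ and the James–Stein estimator otherwise, and its minimaxity agrees with Baranchik (1970).

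**REMARK.** George does not explicitly assume local integrability or joint measurability. His results follow from Theorem 1 even if both conventions are withheld.

Under his hypotheses, $m=m_*$ and $\nabla m$ are a.d. and $\nabla^2m\le0$. The ratios $\nabla_i^2m/m$ and $\nabla m/m$ are averages of the corresponding ratios for $m_\omega$ under the probability measure $m_\omega(y)W(d\omega)/m(y)$. So his moment conditions and Jensen's inequality make $|\nabla_i^2m|/m$ and $\|\nabla\log m\|^2$ locally integrable. The bounded function $m^{(N)}=Nm/(N+m)$ satisfies, by the chain rule along almost every coordinate line,

$$\nabla_im^{(N)}=\frac{N^2\nabla_im}{(N+m)^2},\qquad\nabla_i^2m^{(N)}=\frac{N^2\nabla_i^2m}{(N+m)^2}-\frac{2N^2(\nabla_im)^2}{(N+m)^3}.$$

These are bounded in absolute value by $N\|\nabla\log m\|$ and $N(|\nabla_i^2m|/m+2\|\nabla\log m\|^2)$, respectively. They are therefore weak derivatives, and $\nabla^2m^{(N)}\le0$. Lemma 1 gives (M) for $m^{(N)}$, and monotone convergence as $N\to\infty$ gives (M) for $m$.

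## 5. Unknown variance.

Suppose now that $Y\sim N_p(\theta,\sigma^2I)$ and that $S\sim\sigma^2\chi^2_d$ is observed independently. For $g=\nabla\log m$, consider the estimator of George (1986, Section 5),

$$\delta^\sigma=Y+\frac{S}{d+2}\,g(Y). \tag{5.1}$$

**COROLLARY 3.** *If $m$ satisfies the hypotheses of Theorem* 1, *and in particular if $m=m_*$ is as in Corollary* 1 *or* 2, *then*

$$E_{\theta,\sigma}\|\delta^\sigma-\theta\|^2\le p\sigma^2-\frac{d}{d+2}\,\sigma^4E_{\theta,\sigma}\|g(Y)\|^2. \tag{5.2}$$

*Hence $\delta^\sigma$ is minimax under the loss $\|\delta-\theta\|^2/\sigma^2$.*

**PROOF.** Applying (2.2) to the observation $Y/\sigma$ and the function $y\mapsto m(\sigma y)$ gives $E\|Y-\theta+2\sigma^2g(Y)\|^2\le p\sigma^2$. Thus $E\|g(Y)\|^2<\infty$ and

$$E\,(Y-\theta)'g(Y)\le-\sigma^2E\|g(Y)\|^2.$$

The factor $S/(d+2)$ is independent of $Y$, with mean $\sigma^2d/(d+2)$ and second moment $\sigma^4d/(d+2)$. Expanding $\|\delta^\sigma-\theta\|^2$ now gives (5.2). Minimaxity follows because the minimax risk is $p$ even when $\sigma$ is known. □
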